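# Dynamic Weight Sharing Without Precise Lateral Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally connected network can be made nearly convolutional by a sleep phase in which laterally connected neurons see the same input and learn to respond alike (Pogodin et al., 2021). That scheme, however, builds the answer into the wiring. A layer with $c$ channels and $k\times k$ filters needs $ck^2$ inhibitory neurons, each contacting one channel on one sublattice. Here we show that this specificity is unnecessary. We keep the anti-Hebbian rule and the repeated inputs, let the neurons at each location become active in order of their drive, and connect all of them identically to one inhibitory neuron. For noiseless linear responses, nondegenerate random patterns, and any initial weights with no duplicate filter at a location, we prove almost sure convergence to $c$ distinct filters shared by all locations. After finitely many patterns, the circuit learns exactly as if it had been wired. With patterns placed at jittered positions on a periodic sheet, the limit is an exact convolution. We also prove two lower bounds. With $d$ inputs per neuron, any locally differentiable circuit that communicates only through interneurons needs $cd/2$ scalar broadcasts to halve a vanishingly small squared discrepancy between locations; ours needs at most $cd$ when all locations see isotropic patterns. And for $d\ge2$, no circuit that pools responses through symmetric polynomials of degree below $c$ can both preserve shared weights and always reach them.

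## 1 Introduction

Convolutional networks are a standard model of the visual stream, but they use the same weights at every location, and synapses have no direct way to copy each other. Dropping that constraint gives locally connected networks, which do worse on hard tasks [2]. Pogodin et al. [1] recovered most of the lost accuracy with *dynamic weight sharing*. During a sleep phase, a pool of neurons receives identical inputs, and an anti-Hebbian rule moves each neuron's response towards the pool average.

The pools have to be exactly right. Each must contain one neuron from every $k$-th location, and no others. This dependence on precise lateral connectivity is the first limitation listed in the discussion of [1]. It is a serious one, since cortical inhibition is often dense and unspecific [3]. It also seems hard to avoid: two neurons that are to average their weights must somehow be identified as partners.

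Here we ask how much of this wiring is needed, and how much time is lost without it. Our construction identifies partners by *rank*. For each pattern, the most strongly driven neurons at all locations are compared with each other, then the second strongest, and so on. The inhibitory neuron only averages whoever is active, so it can contact every neuron with the same strength.

The partners change from pattern to pattern, so one might expect the weights to get stuck, or different channels to blend into one. We prove that, in the noiseless model, almost surely neither happens. The circuit settles on a correspondence between neurons by itself, and from then on performs the updates of [1]. Jittering the input also removes the remaining gap to convolution in [1], where weights are shared only within $k^2$ separate modules.

Our lower bounds show that little room is left. Near a shared state, no differentiable circuit built from interneurons, however precisely wired, can halve the error with fewer than half as many broadcasts. Unspecific pooling must also be strongly nonlinear: if it is polynomial, the degree needed is exactly $c$.

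## 2 Related work

Convolution-like weights can arise from translated or translation-invariant data [4, 5], and the benefit of sharing them has been studied theoretically [6]. The closest work is [1], from which we take the plasticity rule, the repeated inputs and the inhibitory circuit. Hinton [7] suggested that columns could avoid neuron-to-neuron correspondence by teaching each other, without a convergence guarantee. Model merging [8] and consensus in Wasserstein space [9] find correspondences by solving transport problems, which requires access to whole weight vectors. We know of no earlier local circuit that provably shares weights without being given the correspondence.

Sorting random projections is the idea behind iterative distribution transfer [10] and sliced Wasserstein barycenters [11], and our rule is stochastic gradient descent on the sliced multi-marginal cost of [12]. For a fixed target, the analyses in [13–16] give convergence to critical points, or convergence to the target under extra assumptions such as Gaussianity; [16] notes that points may merge. In our setting there is no target, all point clouds move, and total collapse is a global minimum. The main work is to show that the iterates converge and avoid every merged state. Lemma 1 adapts two known ideas: second-moment estimates for sliced flows [17], and the comparison of sorted projections with matching distance [18, 19].

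The circuit's local ingredients are also old. Sequential winner-take-all selection appears in models of attention [20], and rank order has been proposed as a neural code [21].

## 3 Lateral connectivity in locally connected networks

### 3.1 Wired pools

We call the $c$ neurons with a common receptive field a *column*. There are $N\ge2$ columns, and $c\ge 2$. Neuron $a$ of column $i$ has filter $w_{ia}\in\mathbb R^d$, and $W$ is the array of all filters. At each step of sleep, a nonempty set $I$ of columns receives the same pattern $x$, and their neurons respond with $z_{ia}=w_{ia}^\top x$.

The rule of [1], without its optional weight decay, is

$$w_{ia}\leftarrow w_{ia}-\eta\Big(z_{ia}-\frac1{|I|}\sum_{j\in I}z_{ja}\Big)x,\qquad i\in I. \tag{1}$$

We call this a *wired step*. It drives $w_{ia}$ to the channel mean $\mu_a=\frac1N\sum_j w_{ja}$. It needs a separate pool for each index $a$: with a single pool, all channels would converge to the same filter.

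### 3.2 Shared weights without labels

The index $a$ has no functional meaning, since the neurons of a column can be renumbered along with their outgoing synapses. A *labeling* is a numbering of the neurons in each column. We say that $W$ is *shared* if, in some labeling, $w_{ia}$ does not depend on $i$. Let $\delta(W)$ be the Euclidean distance from $W$ to the nearest shared array. Let $\rho(W)\ge\delta(W)$ be its distance to the array in which every filter is replaced by the mean of all $Nc$ filters.

Throughout, $0<\eta\le1/2$. The patterns $x_t$ are i.i.d., the sets $I_t$ are i.i.d., and the two sequences are independent. We make two assumptions.

**(A1)** $\|x\|\le1$, and for some $B\ge 1$ and $\alpha\in(0,1]$, we have $P(|u^\top x|\le s)\le Bs^\alpha$ for all unit vectors $u$ and all $s>0$.

**(A2)** For some $\lambda>0$ and all $v\in\mathbb R^N$,
$$E\sum_{i\in I}(v_i-\bar v_I)^2\ge\lambda\sum_{i=1}^N(v_i-\bar v)^2,$$
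where $\bar v_I$ and $\bar v$ are the means over $I$ and over all columns.

The first holds for any bounded density on the unit ball. It also holds for *isotropic* patterns (uniform on the unit sphere), with $B=\sqrt d$ and $\alpha=1$. The second says that the active sets connect all columns. In a module of [1] all columns are active together, so $\lambda=1$.

## 4 A rank-based solution to dynamic weight sharing

Let $r(i,a)$ be the rank of $z_{ia}$ within its column, with ties broken by a fixed order. Let $\bar z_r$ be the average, over $i\in I$, of the $r$-th largest response in column $i$. We replace (1) by the *rank rule*

$$w_{ia}\leftarrow w_{ia}-\eta\,g_{ia}x,\qquad g_{ia}=z_{ia}-\bar z_{r(i,a)},\qquad i\in I, \tag{2}$$

and set $g_{ia}=0$ for $i\notin I$. No labels appear in this rule, and it leaves shared arrays unchanged.

Although the underlying objective is not convex, each step averages within some grouping of the neurons. It therefore lowers $\rho^2$ by at least $\eta\|g\|^2$, whatever the grouping is. Writing $\delta_t=\delta(W_t)$ and $\rho_t=\rho(W_t)$, for isotropic patterns this gives

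$$\frac1T\sum_{t<T}E\,\delta_t^2\le\frac{16\,c^4d}{\eta\lambda T}\,\rho_0^2 . \tag{3}$$

This bound would also hold if all the filters merged. Our main result (Theorem 1, Appendix A.3) rules that out. Under (A1) and (A2), for every $W_0$ in which no column contains two equal filters:

- $W_t$ converges almost surely to a shared array with $c$ **distinct** filters.
- Almost surely, all but finitely many steps are wired steps for one labeling. Convergence is thus eventually exponential, at the wired rate.
- With probability $1-\beta$, the weights travel a total distance of at most $K\delta_0$. The constant $K$ depends on $\beta$ and the model parameters, but not on $W_0$.

We have no useful bound on $K$, or on the time of the last unwired step, for arbitrary $W_0$. Explicit bounds are available when sleep starts close to a shared state, as it does if the preceding wake phase is short. Suppose that all columns are active and the patterns are isotropic. Let every filter be within $\sigma$ of its channel mean, and let the means be at least $\Delta$ apart. Put $p=\lceil\log_2Nc\rceil$ and $\theta=cp^{3/2}\sigma/\Delta$. If $\theta$ is below an absolute constant and $\eta\le1/(34p)$, then on an event $G$ of probability at least $1-(Nc)^{-3}-C\theta^3$,

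$$E\big[\|w_{ia}(t)-\mu_a\|^2;G\big]\le\sigma^2\big(4e^{-\eta t/4d}+C\theta\big), \tag{4}$$

where $C$ is an absolute constant (Theorem 2, Appendix A.4). So the circuit recovers the average computed by the wired rule, with a relative error that vanishes with $\sigma$. The allowed ratio $\sigma/\Delta$ is independent of $d$, and depends only logarithmically on $N$.

### 4.1 Exact convolution with one inhibitory neuron

With the periodic patterns of [1], the rank rule needs one inhibitory neuron per module, so $k^2$ in place of $ck^2$. We can remove the modules too, by letting the input choose which columns are compared.

Consider an $n\times n$ sheet with periodic boundaries, where $k\ge2$, $2k$ divides $n$, and $n\ge4k$. Divide it into $2k\times2k$ cells, using a uniformly random offset. In each cell, show the same $k\times k$ pattern, displaced from the cell's corner by an independent uniform element of $\{0,\dots,k-1\}^2$. Leave the remaining pixels blank. A column takes part only if its whole receptive field is stimulated, which is a local condition.

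This schedule satisfies (A2) with $\lambda=1/(16k^2)$ (Appendix A.5). Theorem 1 then applies to all $n^2$ columns at once, and the limit is a convolution with $c$ distinct filters.

### 4.2 Multiple layers

In [1], the lateral connections of one layer also generate the repeated patterns for the next. Here the feedforward connections can do that. Once the first $l$ layers are shared, identical image patches give identical inputs to layer $l+1$, up to the order of the synapses. The rule ignores that order.

These inputs are neither isotropic nor Gaussian, which is why we only assume (A1). For stride-one layers with a real-analytic activation function, they satisfy (A1) on the subspace they span (Appendix A.6). The layers can thus be shared one after another, in the idealization that each sleeps to convergence.

### 4.3 A circuit for the rank rule

Each pattern is held for $c$ time slots. Within a column, a winner-take-all circuit activates the most strongly driven neuron that has not yet had its turn. In slot $r$, the active neurons are therefore those of rank $r$.

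One inhibitory neuron receives equal input from every neuron, and projects equally to every neuron. Since $|I|$ is constant in both schedules above, its input weights can be fixed so that it averages the active neurons. This is the circuit of [1, Section 4.2], applied to the current winners. In the limit of strong inhibition, an active neuron's rate differs from baseline by $g_{ia}$. Anti-Hebbian plasticity in the active neurons then gives (2).

## 5 Lower bounds

### 5.1 Number of broadcasts

Our circuit uses fewer interneurons than the wired one, but more time slots per pattern. This trade is unavoidable. Suppose the columns can compute anything internally, but communicate only through $m$ interneurons. Each interneuron broadcasts one number in each of $T$ slots.

For small random perturbations of a shared state, and circuits that are differentiable at that state, Theorem 3 (Appendix B.1) gives

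$$\frac{\text{mean squared error after sleep}}{\text{mean squared error before sleep}}\ \ge\ 1-\frac{mT}{cd} \tag{5}$$

in the limit of vanishing perturbation. Halving the error thus takes $mT\ge cd/2$, whatever the wiring. In the same limit, the rank rule halves it with $m=1$ and $T=cd$. The theorem also gives a bound for finite-precision signals that needs no smoothness.

### 5.2 Degree of nonlinearity

Could a simpler form of pooling replace the competition? If the connections do not distinguish the neurons in a column, the column's outgoing signals are symmetric functions of its responses. Linear pooling has degree one, and energy pooling has degree two.

Theorem 4 (Appendix B.2) shows that, for $d\ge2$, symmetric polynomials of degree below $c$ are never enough. Any such circuit that preserves shared weights also freezes a continuum of unshared ones. Degree $c$ is enough.

## 6 Discussion

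Dynamic weight sharing does not require lateral connections that know about channels or positions. Competition within columns and one unspecific inhibitory neuron can find the correspondence between neurons without merging channels. Near a shared state, they use a number of broadcasts within a factor of two of the minimum.

Our results have several limitations. First, we still need an input area that produces repeated patterns, and jittered patterns ask more of it than periodic ones. Second, the model is noiseless, with synchronized slots, exact competition and strong inhibition. Third, explicit guarantees on what is remembered hold only near a shared state. From a distant start, the final filters are distinct but may be much closer together than the initial ones. Finally, we analyze the sleep phase alone, and have not measured its effect on task accuracy.

The analysis does not use the geometry of the sheet. It applies to any set of columns that can be shown the same input, such as the patch-wise layers of vision transformers considered in [1].

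# Appendices

## A Weight sharing with the rank rule

We assume (A1), (A2) and $\eta\le 1/2$, and allow $c=1$ for the purpose of induction. We write $E_t$ for expectation given everything before $(x_t,I_t)$ is drawn. We use the standard fact that sorting a vector is 1-Lipschitz in both the Euclidean and the maximum norm.

### A.1 A single step

Call $W$ *admissible* if no column contains two equal filters. The rank rule preserves this. If $D\neq0$ is the difference between a higher- and a lower-ranked filter in an active column, it becomes
$$D'=D-\eta(D^\top x)x+\gamma x\quad\text{for some }\gamma\ge0.$$
If $D^\top x>0$, then $D'^\top x>0$. If $D^\top x=0$, then $D'^\top D=\|D\|^2>0$.

**Lemma 1.** *Let $W'$ be the result of one step, and put $s=(2Bc^2)^{-1/\alpha}$ and $\kappa=\lambda s^2/4$. Then*
$$\|W'-W\|\le\delta(W),\qquad \rho(W')^2\le\rho(W)^2-\eta\|g\|^2,\qquad E\|g\|^2\ge\kappa\,\delta(W)^2 .$$

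*Proof.* Let $S_i\in\mathbb R^c$ be the sorted vector of the values $w_{ia}^\top x$. Let $S_*$ be the corresponding vector for a nearest shared array. The mean minimizes the sum of squares, so
$$\|g\|^2\le\sum_{i\in I}\|S_i-S_*\|^2\le\delta(W)^2.$$
This gives the first claim.

On each group of active neurons of equal rank, $g$ sums to zero and $z-g$ is constant. Hence $\sum g_{ia}=0$ and $\sum g_{ia}z_{ia}=\|g\|^2$. The mean filter is therefore conserved, and
$$\rho(W')^2=\rho(W)^2-\eta\,(2-\eta\|x\|^2)\|g\|^2,$$
which gives the second claim.

Applying (A2) to each rank,
$$E\|g\|^2\ge\frac{\lambda}{2N}\sum_{i,j}E\|S_i-S_j\|^2.$$
Fix $i,j$. By (A1), with probability at least $1/2$, all $c^2$ differences $D=w_{ia}-w_{jb}$ satisfy $|D^\top x|\ge s\|D\|$. On that event,
$$\|S_i-S_j\|^2\ge s^2\min_\pi\sum_a\|w_{ia}-w_{j\pi(a)}\|^2,$$
where $\pi$ ranges over permutations. For fixed $j$, the sum of these minima over $i$ is at least $\delta(W)^2$, since copying column $j$ everywhere gives a shared array. The third claim follows. ∎

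For isotropic patterns, $\kappa=\lambda/(16c^4d)$.

**Lemma 2.** *Fix a labeling, a pattern $x$, vectors $\mu_a$, and $h$ such that $|(w_{ia}-\mu_a)^\top x|\le h$ for all $i,a$. Then $|g_{ia}|\le2h$.*

*Suppose also that the labels are partitioned into blocks, with $|(\mu_a-\mu_b)^\top x|>2h$ whenever $a$ and $b$ lie in different blocks. Then the step is the same as applying the rank rule to each block separately. In particular, a block with one label takes a wired step.*

*Proof.* In every column, the $r$-th largest response is within $h$ of the $r$-th largest $\mu_a^\top x$. This gives $|g_{ia}|\le 2h$.

The same holds within each block. So the comparison between the $r$-th neuron of one block and the $r'$-th neuron of another has the same outcome in every column. Two neurons therefore have equal overall rank exactly when they lie in the same block and have equal rank within it. ∎

### A.2 Finite path length

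Equation (3) controls $\sum\delta_t^2$, which is not enough for $W_t$ to converge. We obtain more by splitting the channels into groups that are unlikely ever to interact.

**Lemma 3.** *For each $\beta\in(0,1)$ there is $K_c(\beta)<\infty$ such that, for every admissible $W_0$,*
$$P\Big(\sum_{t\ge0}\delta_t^\alpha\le K_c(\beta)\,\delta_0^\alpha\Big)\ge1-\beta .$$

*Proof.* We use induction on $c$, and assume $\delta_0>0$, since otherwise nothing moves. For $c=1$ we have $\delta=\rho$. Lemma 1 and Jensen's inequality give $E\rho_t^\alpha\le(1-\eta\kappa)^{\alpha t/2}\rho_0^\alpha$, and Markov's inequality finishes this case.

Now let $c\ge2$. Put $K'=2\max_{c'<c}K_{c'}(\beta/4)$, and let $\epsilon\in(0,1/2]$ be small enough for the two requirements below. Neither depends on $W_0$.

**Nearly shared start.** Suppose $\delta_0\le\epsilon\rho_0$. The filters $\mu_a$ of a nearest shared array are channel means, so
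$$\rho_0^2=\delta_0^2+N\sum_a\|\mu_a-\bar\mu\|^2.$$
Their diameter is thus at least $\rho_0/(2\sqrt{Nc})$. Project them onto the line through a farthest pair, and cut at the largest gap. This splits the labels into two nonempty blocks whose filters are at least $\Gamma=\rho_0/(2c\sqrt{Nc})$ apart. Note that $\delta_0/\Gamma\le2c\sqrt{Nc}\,\epsilon$.

Run the rank rule on the two blocks separately, with the same $(x_t,I_t)$. Let $\tilde\delta_t$ be the sum of their distances to shared arrays. Each block starts at distance at most $\delta_0$. Let $\tau'$ be the first $t$ with $\sum_{u\le t}\tilde\delta_u^\alpha>K'\delta_0^\alpha$. By induction, $P(\tau'<\infty)\le\beta/2$.

For $t<\tau'$ we have $\sum_{u\le t}\tilde\delta_u\le K'^{1/\alpha}\delta_0$, since $\alpha\le1$. By Lemma 1, each filter of a block's nearest shared array is then within $(1+K'^{1/\alpha})\delta_0$ of one of that block's original $\mu_a$. Our first requirement on $\epsilon$ is that this be at most $\Gamma/4$. The shared filters of the two blocks then stay $\Gamma/2$ apart.

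Take $h=\tilde\delta_t$ in Lemma 2. By (A1), its separation condition fails at step $t<\tau'$ with conditional probability at most $c^2B(4\tilde\delta_t/\Gamma)^\alpha$. The probability of any failure before $\tau'$ is therefore at most $c^2BK'(4\delta_0/\Gamma)^\alpha$. Our second requirement is that this be at most $\beta/2$.

So with probability at least $1-\beta$, we have $\tau'=\infty$ and no failure. The full network then coincides with the two separate blocks forever, and $\sum\delta_t^\alpha\le\sum\tilde\delta_t^\alpha\le K'\delta_0^\alpha$.

**General start.** Suppose $\rho_0<\delta_0/\epsilon$, and let $\tau$ be the first time that $\delta_t\le\epsilon\rho_t$. For $t<\tau$, Lemma 1 gives $E_t\rho_{t+1}^\alpha\le q\rho_t^\alpha$, with $q=(1-\eta\kappa\epsilon^2)^{\alpha/2}<1$. With probability at least $1-\beta$,
$$\sum_{t<\tau}\delta_t^\alpha\le\sum_{t<\tau}\rho_t^\alpha\le\frac{\delta_0^\alpha}{\beta(1-q)\epsilon^\alpha}.$$
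If $\tau<\infty$, apply the previous case at time $\tau$. With conditional probability at least $1-\beta$, the remaining sum is at most $K'\delta_\tau^\alpha\le K'\rho_0^\alpha\le K'\delta_0^\alpha/\epsilon^\alpha$. This proves the lemma with $2\beta$ in place of $\beta$, which suffices. ∎

### A.3 Convergence without merging

We next show that, from any state, there is a fixed chance of becoming nearly shared before much of $\rho$ is lost. The reason is that a run of similar patterns freezes the ranks. The chance must be uniform even when some filters are extremely close together.

**Lemma 4.** *Let $c\ge2$. There is $s_0>0$ with the following property. For every $\epsilon>0$ there are $T$ and $p_0>0$ such that, for every admissible $W_0$ in which each column's filters sum to zero,*
$$P\big(\delta_T\le\epsilon\rho_0\ \text{ and }\ \rho_T\ge s_0\rho_0\big)\ge p_0 .$$

*Proof.* **A reference pattern.** By (A1), hyperplanes through the origin have probability zero. We can therefore fix $Nc^2d$ points in the support of $x$, any $d$ of which are linearly independent.

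Given $Nc^2$ unit vectors, each is orthogonal to at most $d-1$ of these points, so some point is orthogonal to none. By compactness, the margin can be bounded below by a constant $s>0$. So for every $W_0$, one of our points, $y$, satisfies $|D^\top y|\ge s\|D\|$ for every difference $D$ of two filters in a column. In particular, $\|y\|\ge s$.

Label the neurons of each column in decreasing order of $w_{ia}^\top y$. As there are finitely many choices of $y$, all constants below can be taken uniform over them.

**A schedule.** For a set $J$ of columns, let $L_J$ be the orthogonal projection on $\mathbb R^N$ given by $(L_Jv)_i=v_i-\bar v_J$ for $i\in J$, and zero otherwise. List the sets $J_1,\dots,J_m$ that occur with positive probability. By (A2), only constant vectors are annihilated by all of their projections.

Let $\zeta>0$ be small, as specified below. Choose linearly independent points $y_1,\dots,y_d$ of the support within $\zeta/2$ of $y$. Cycle through the sets $J_j$ with period $m$, and through the patterns $y_l$, holding each for $m$ steps.

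A wired step multiplies the deviations from the channel means by $\mathrm{Id}-\eta L_J\otimes xx^\top$. This map strictly shortens every vector that it does not fix, and no nonzero deviation is fixed by all the maps in a cycle. The product over a cycle therefore has norm less than one on deviations.

Choose $T$ so that $T$ steps shrink all deviations by a factor $\epsilon/2$. By continuity, they shrink by $\epsilon$ whenever each $x_t$ lies in a small enough neighborhood of its scheduled value. We take these neighborhoods within $\zeta$ of $y$. The event that the sets follow the schedule and the patterns fall in these neighborhoods has probability at least some $p_0>0$. On this event the wired rule gives $\delta_T\le\epsilon\rho_0$, since the initial deviation has norm at most $\rho_0$.

It remains to show that the wired trajectory keeps every column in its initial order, so that it is also the trajectory of the rank rule. Fix $a<c$ and put $D_i=w_{ia}-w_{i,a+1}$. These vectors evolve by
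$$D_i\leftarrow D_i-\eta(D_i^\top x)x+\eta(\bar D_J^\top x)x,\qquad i\in J. \tag{6}$$
We need $D_i(t)^\top x_t>0$ for all $i$ and $t<T$. By linearity we may assume $\sum_i\|D_i(0)\|^2=1$. This sum never increases.

**Late steps.** Put $u_i=D_i^\top y$. The mean $\bar u$ is conserved, and $\bar u\ge s/N$. By (6),
$$u(t+1)=(\mathrm{Id}-\eta\|y\|^2L_{I_t})\,u(t)+\xi_t,$$
where $\xi_t$ has zero sum and $\|\xi_t\|\le\eta\|x_tx_t^\top-yy^\top\|\le\zeta$.

Any $m$ consecutive matrices here contract zero-sum vectors by a factor $q<1$, independent of $\zeta$. Hence
$$D_i(t)^\top x_t\ge\frac sN-q^{\lfloor t/m\rfloor}-\frac{m\zeta}{1-q}-\zeta .$$
Fix $t_0$ with $q^{\lfloor t_0/m\rfloor}\le s/(2N)$. For small enough $\zeta$, the right side is positive for all $t\ge t_0$.

**Early steps.** Put $s_t=4^{-t}s$, and require $\zeta\le s_{t_0}/4$. We show by induction that, for $t\le t_0$, every $D_i(t)$ is a nonzero element of the convex cone
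$$\mathcal C_t=\{v:v^\top y\ge s_t\|v\|\}.$$
This holds at $t=0$. If it holds at time $t$, then $D_i^\top x_t\ge(s_t-\zeta)\|D_i\|>0$ for all $i$, as required.

The last term of (6) is then a positive multiple of $x_t$. It lies in $\mathcal C_{t+1}$, because $x_t^\top y\ge(\|y\|-2\zeta)\|x_t\|\ge s\|x_t\|/2$. The remaining part, $F=D_i-\eta(D_i^\top x_t)x_t$, has $\|F\|\le\|D_i\|$ and
$$F^\top y\ge D_i^\top y-\tfrac12\big(D_i^\top y+\zeta\|D_i\|\big)\ge\tfrac12(s_t-\zeta)\|D_i\|\ge s_{t+1}\|F\|.$$
The sum of the two parts lies in $\mathcal C_{t+1}$ and has positive inner product with $y$. Inactive columns do not change, so the induction is complete.

**Remaining spread.** The wired steps conserve the channel means $\mu_a$. Since the columns are centered, one of them initially has diameter at least $\rho_0/\sqrt{Nc}$. Therefore
$$\|\mu_1-\mu_c\|\ge(\mu_1-\mu_c)^\top y\ge\frac{s\rho_0}{N\sqrt{Nc}}.$$
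As $\rho_T^2\ge N\|\mu_1-\mu_c\|^2/2$, we can take $s_0=s/(N\sqrt{2c})$. ∎

**Theorem 1.** *Assume (A1), (A2) and $0<\eta\le1/2$, and let $W_0$ be admissible. Let $\omega>0$ be the smallest eigenvalue of $E\,xx^\top$. Under the rank rule:*

1. *Almost surely, $W_t$ converges to a shared array $W_\infty$ with $c$ distinct filters.*
2. *Almost surely, all but finitely many steps are wired steps in the labeling of $W_\infty$, and*
$$\limsup_{t\to\infty} \frac1t\log\|W_t-W_\infty\|^2\le\log(1-\eta\lambda\omega).$$
3. *For each $\beta\in(0,1)$ there is $K$, independent of $W_0$, such that $\sum_t\|W_{t+1}-W_t\|\le K\delta_0$ with probability at least $1-\beta$.*
4. *$\sum_tE\,\delta_t^2\le\rho_0^2/(\eta\kappa)$, with $\kappa$ as in Lemma 1.*

*Proof.* Summing Lemma 1 over time gives part 4. Lemmas 1 and 3 give part 3, with $K=K_c(\beta)^{1/\alpha}$. Letting $\beta\to0$ shows that $\sum\delta_t^\alpha<\infty$ almost surely, so $W_t$ converges to a shared array.

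**No total collapse.** Let $c\ge2$, and let $W_t^\circ$ be $W_t$ with each column's mean filter subtracted. Centering leaves the ranks unchanged, and replaces $g_{ia}$ by $g_{ia}-\frac1c\sum_bg_{ib}$. So $W_t^\circ$ is itself an admissible trajectory of the rank rule.

Let $K$ be the constant of part 3 for $\beta=1/2$. Apply Lemma 4 with $\epsilon=s_0/(2K)$, and then part 3 at time $T$. Since $\rho$ is 1-Lipschitz, we get
$$\rho(W_\infty^\circ)\ge s_0\rho(W_0^\circ)/2>0$$
with probability at least $p_0/2$.

The same argument can be started at any time. So the conditional probability of $\rho(W^\circ_\infty)>0$ given the past is always at least $p_0/2$. By Lévy's zero–one law, this event has probability one. Thus $W_\infty$ has at least two distinct filters.

**Eventual separation.** For $n\in\mathbb N$, consider the event that two filters $\mu,\mu'$ of the nearest shared array to $W_t$ satisfy
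$$\|\mu-\mu'\|\ge1/n\quad\text{and}\quad|(\mu-\mu')^\top x_t|\le2\delta_t.$$
Its conditional probability is at most $c^2B(2n\delta_t)^\alpha$, which is almost surely summable in $t$. By the conditional Borel–Cantelli lemma, almost surely this event occurs only finitely often, for every $n$.

Group the neurons into *clusters* according to their limits. For large $t$, neurons with the same label in the nearest shared array lie in the same cluster. Its filters from different clusters are also at least $1/n$ apart, for some $n$. By Lemma 2, from some finite time on, the clusters evolve separately.

**No partial collapse.** We prove part 1 by induction on $c$; the case $c=1$ is done. Fix a time, and a partition of the neurons into at least two blocks, each with the same number of neurons in every column. Let the blocks evolve separately from that time on. By induction, each block almost surely converges to distinct filters.

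There are countably many such choices, and we have shown that the true trajectory almost surely coincides with one of them, with the clusters as blocks. All neurons in a cluster have the same limit, so each cluster has just one neuron per column. This proves part 1. By Lemma 2, all late steps are wired.

**Rate.** Under the wired rule, the channel means are conserved, and by (A2) the deviations $e_t$ from them satisfy
$$E_t\|e_{t+1}\|^2\le(1-\eta\lambda\omega)\|e_t\|^2.$$
Markov's inequality and the Borel–Cantelli lemma give the stated rate for every fixed labeling and starting time. There are countably many of these, which proves part 2. ∎

### A.4 Starting near a shared state

Here $C$ denotes an absolute constant that may change from line to line.

**Theorem 2.** *There is an absolute constant $\theta_0>0$ with the following property. Let all columns be active, let the patterns be isotropic, and put $p=\lceil\log_2Nc\rceil$. Suppose that, in some labeling, the initial channel means $\mu_a$ are at least $\Delta$ apart and $\|w_{ia}(0)-\mu_a\|\le\sigma$ for all $i,a$. If $\theta=cp^{3/2}\sigma/\Delta\le\theta_0$ and $\eta\le1/(34p)$, then there is an event $G$ with*
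$$P(G)\ge1-(Nc)^{-3}-C\theta^3$$
*such that (4) holds for all $i$, $a$ and $t$.*

*Proof.* Keep the labeling fixed. Let $\mu_a(t)$ be the current channel means, and define
$$e_{ia}=w_{ia}-\mu_a(t),\qquad R^{2p}=\sum_{i,a}\|e_{ia}\|^{2p},\qquad h=\max_{i,a}|e_{ia}^\top x|\le R.$$
Since $(Nc)^{1/p}\le2$, we have $R_0^2\le2\sigma^2$.

Let $\tau$ be the first time that $R>4\sigma$, or that some mean has moved more than $\Delta/4$ from its start. Put $G=\{\tau=\infty\}$. Before $\tau$, the means are $\Delta/2$ apart, and $R\le\Delta/8$ if $\theta_0\le1/32$. Let $A_a$ be the event that $|(\mu_a(t)-\mu_b(t))^\top x|\le2h$ for some $b\ne a$.

**Rank errors.** We claim that, before $\tau$,
$$E_t[h^2\mathbf 1_{A_a}]\le C\theta R^2/d. \tag{7}$$
The event $A_a$ is invariant under rescaling $x$. So we may replace $x$ by a standard Gaussian vector and divide the result by $d$.

Fix $b$, and let $\xi$ be the component of that vector along $\mu_a(t)-\mu_b(t)$. Let $h_\perp$ be the value of $h$ on the orthogonal component, which is independent of $\xi$. Then $h\le h_\perp+R|\xi|$. The condition for $b$ implies $|\xi|\Delta/2\le2h$, hence $|\xi|\le8h_\perp/\Delta$ and $h\le2h_\perp$.

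This $b$ therefore contributes at most $32E\,h_\perp^3/\Delta$. As $h_\perp$ is the largest absolute value of $Nc$ centered Gaussians of variance at most $R^2$, we have $E\,h_\perp^3\le Cp^{3/2}R^3$. Summing over $b$ and using $R\le4\sigma$ gives (7).

**Deviations.** Off $A_a$, Lemma 2 says that channel $a$ takes a wired step. On $A_a$, it gives $|g_{ia}|\le2h$, so $e_{ia}$ moves by at most $4\eta h$ along $x$. In both cases,
$$\|e_{ia}'\|^2\le\|e_{ia}\|^2-\eta(e_{ia}^\top x)^2+17\eta h^2\mathbf 1_{A_a}.$$
Raise this to the power $p$. We use $(u+v)^p\le u^p+pv(u+v)^{p-1}$ for $u,v\ge0$, and $(1-u)^p\le1-pu/2$ for $0\le pu\le1$. With (7), this gives
$$E_t\|e'_{ia}\|^{2p}\le\Big(1-\frac{p\eta}{2d}\Big)\|e_{ia}\|^{2p}+\frac{Cp\eta\theta R^2}{d}\big(\|e_{ia}\|^2+17\eta R^2\big)^{p-1}.$$
By Hölder's and Minkowski's inequalities,
$$\sum_{i,a}\big(\|e_{ia}\|^2+17\eta R^2\big)^{p-1}\le2(1+34\eta)^{p-1}R^{2p-2}\le6R^{2p-2}.$$
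For small $\theta_0$, we conclude that $E_tR_{t+1}^{2p}\le(1-\frac{p\eta}{4d})R_t^{2p}$ before $\tau$. The maximal inequality for nonnegative supermartingales and Jensen's inequality give
$$P(\tau<\infty,\ R_\tau>4\sigma)\le8^{-p}\le(Nc)^{-3},\qquad E[R_t^2;\tau>t]\le2\sigma^2\Big(1-\frac\eta{4d}\Big)^t. \tag{8}$$

**Means.** Let $v_t$ be the increment of $\mu_a$ at step $t<\tau$, and zero afterwards. It vanishes off $A_a$, is parallel to $x_t$, and has norm at most $2\eta h$. By (7) and the Cauchy–Schwarz inequality,
$$E_t\|v_t\|^2\le\frac{C\eta^2\theta R_t^2}{d}\mathbf 1_{t<\tau},\qquad\|E_tv_t\|^2\le\frac{E_t\|v_t\|^2}{d}.$$
Split $\sum v_t$ into a martingale and a drift. By (8) and Doob's inequality, the expected squared maximum of the martingale is at most $C\eta\theta\sigma^2$. By (8) and Minkowski's inequality, $\sum_t\|E_tv_t\|$ has $L^2$ norm at most $C\sqrt\theta\,\sigma$. Hence
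$$E\sup_t\|\mu_a(t\wedge\tau)-\mu_a\|^2\le C\theta\sigma^2. \tag{9}$$
The probability that some mean triggers $\tau$ is thus at most $Cc\,\theta\sigma^2/\Delta^2\le C\theta^3$. Together with (8), this bounds $P(G)$. Finally,
$$\|w_{ia}(t)-\mu_a\|^2\le2R_t^2+2\|\mu_a(t)-\mu_a\|^2,$$
so (8) and (9) give (4). ∎

### A.5 Jittered patterns

In the schedule of Section 4.1, the last row and column of pixels in each cell are blank. A fully stimulated receptive field therefore coincides with one of the displayed patches. So $I$ contains exactly one column from each of the $q=N/(4k^2)\ge4$ cells.

The random offset makes the quadratic form in (A2) translation invariant, so it is enough to test it on nonconstant Fourier modes $\chi$. For these it equals $q(1-E|\bar\chi_I|^2)$. The jitters $j$ are independent, so
$$E|\bar\chi_I|^2\le|E\chi(j)|^2\,\Big|\frac1q\sum_{\text{cells }b}\chi(2kb)\Big|^2+\frac1q .$$
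The sum over cells vanishes unless the frequency of $\chi$ is $(\pi/k)(f_1,f_2)$ with integers $f_1,f_2$. In that case one of them is nonzero modulo $2k$, and summing a geometric series gives
$$|E\chi(j)|\le\frac1{k\sin(\pi/2k)}\le\frac1{\sqrt2}.$$
Thus $E|\bar\chi_I|^2\le3/4$, and (A2) holds with $\lambda=q/(4N)=1/(16k^2)$.

### A.6 Deeper layers

Suppose the first $l$ layers are shared, have stride one, and use an activation function that is real-analytic on $\mathbb R$. Use the schedule of Section 4.1, with $k$ replaced by the total receptive field width of layer $l+1$; the sheet must satisfy the size conditions for this width. A column takes part when all its afferent columns do. Draw the image patch $u$ uniformly from a cube.

After relabeling, every active column of layer $l+1$ receives $x=F(u)$ for one analytic map $F$. Let $V$ be the span of its values. Weight components orthogonal to $V$ never affect a response, so we restrict to $V$. We also rescale so that $\|x\|\le1$, which amounts to taking a small enough learning rate.

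For a unit vector $v\in V$, the analytic function $v^\top F$ is not identically zero. So at each point of the cube, it has a nonzero directional derivative of some order $n\ge0$. That derivative stays bounded away from zero for nearby vectors and nearby points.

We now use the one-dimensional sublevel set estimate (see [22]): if $|f^{(n)}|\ge\gamma>0$ on an interval, with $n\ge1$, then $\{|f|\le s\}$ has length at most $C_n(s/\gamma)^{1/n}$. Apply it along parallel lines in each neighborhood; where $n=0$, the set is empty for small $s$. Finitely many neighborhoods cover the product of the unit sphere of $V$ and the cube, which gives (A1).

Theorem 1 therefore applies to layer $l+1$, provided the filters in each column are distinct on $V$.

## B Lower bounds

### B.1 Number of broadcasts

A circuit runs for $T$ slots, and broadcasts $m$ real numbers in each. These may depend on all the weights and on the past. A column's final weights may be any function of its initial weights, the broadcasts, and random variables independent of the weights, including the patterns.

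Fix distinct filters $\mu^0=(\mu^0_1,\dots,\mu^0_c)$. Let $v\in\mathbb R^{cd}$ have independent entries, uniform on $[-\sigma/\sqrt d,\sigma/\sqrt d]$. Start column 1 at $\mu^0$, and every other column at $\mu^0+\frac N{N-1}v$. The channel means are then $\mu^0+v$, and each filter is within $\sigma$ of its mean. If $\hat w$ denotes the final weights of column 1, its relative error is
$$\mathcal E(\sigma)=\frac{E\|\hat w-\mu^0-v\|^2}{E\|v\|^2}.$$

**Theorem 3.**

1. *Suppose that, for almost every value of the circuit's random variables, the broadcasts are differentiable in $v$ at $v=0$, and $\hat w$ is differentiable in the broadcasts at that point. Then $\liminf_{\sigma\to0}\mathcal E(\sigma)\ge1-mT/(cd)$.*
2. *If instead each broadcast takes one of $2^b$ values, then $\mathcal E(\sigma)\ge\frac6{\pi e}2^{-2mTb/(cd)}$ for every $\sigma>0$.*
3. *With all columns active, isotropic patterns and $\eta=1/2$, the rank rule satisfies the hypothesis of part 1. With $m=1$ and $T=cd$, it has $\lim_{\sigma\to0}\mathcal E(\sigma)\le e^{-3/4}<1/2$.*

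*Proof.* For part 1, fix the random variables. If $\hat w\ne\mu^0$ at $v=0$, the relative error diverges as $\sigma\to0$. Otherwise $\hat w-\mu^0=Jv+o(\|v\|)$, and $J$ has rank at most $mT$ by the chain rule. The relative error then tends to $\|J-\mathrm{Id}\|_F^2/(cd)$. This is at least $1-mT/(cd)$, because $J$ has a kernel of dimension at least $cd-mT$. Fatou's lemma completes the argument.

For part 2, the differential entropy of $v$ given the broadcasts and the random variables is at least $cd\log_2(2\sigma/\sqrt d)-mTb$ bits. Gaussians maximize entropy for a given second moment, so the mean squared error per coordinate is at least
$$\frac{4\sigma^2}{2\pi e\,d}\,2^{-2mTb/(cd)}.$$
Dividing by the initial value, $\sigma^2/(3d)$, gives the bound.

For part 3, $T=cd$ slots correspond to $d$ patterns. Almost surely, each pattern gives distinct responses on $\mu^0$. The ranks are then constant near $v=0$, so both maps in part 1 are locally affine and all steps are wired. Each wired step multiplies the expected squared error by $1-\eta(2-\eta)/d=1-3/(4d)$.

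By Lemma 1, $\delta_{t+1}\le2\delta_t$, so the weights move by at most $2^d\sqrt{Nc}\,\sigma$ in total. Dominated convergence now gives $\mathcal E(\sigma)\to(1-3/(4d))^d\le e^{-3/4}$. ∎

### B.2 Degree of nonlinearity

In a *circuit of degree $\ell$*, each active column emits any number of signals at each step. Each signal is a prescribed symmetric polynomial, of degree at most $\ell$, in the column's current responses. A column may change its weights by any function of its own history, the patterns, the active sets, and all signals emitted so far.

**Theorem 4.** *Let $d\ge2$. Suppose a circuit of degree less than $c$ leaves every shared array unchanged at every step. Then, for arbitrary angles $\phi_1,\dots,\phi_N$, it also leaves unchanged the array*
$$w_{ia}=\big(\cos(\phi_i+2\pi a/c),\ \sin(\phi_i+2\pi a/c),\ 0,\dots,0\big).$$
*This array is admissible, and is not shared unless all the angles agree modulo $2\pi/c$. In contrast, a circuit of degree $c$ can implement the rank rule.*

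*Proof.* For any $x$ and any $j<c$, the power sum $\sum_a(w_{ia}^\top x)^j$ is a trigonometric polynomial in $\phi_i$ of degree at most $j$. It has period $2\pi/c$, so it is constant. Every symmetric polynomial of degree below $c$ is a polynomial in these power sums. No signal therefore depends on any of the angles.

Suppose no weight has changed before step $t$. Then column $i$ has seen exactly what it would have seen in the shared array where every column has angle $\phi_i$. It does not change at step $t$ either, and the first claim follows by induction.

Finally, the power sums of degrees $1,\dots,c$ determine the multiset of a column's responses, by Newton's identities. From these signals, every column can compute $\bar z_1,\dots,\bar z_c$ and apply (2). ∎
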